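# A Short Proof of Equilibrium Selection by Similarity-Based Learning (2×2 Coordination Games, Finite Memory)

Claude

*Autonomous unpublished manuscript*

# Introduction

Payoff-irrelevant signals allow players to correlate their actions.

A player who learns by similarity carries what she saw after one signal over to other signals.

Börgers and Mailath state conditions under which this spillover eventually removes all dependence of play on signals.

# Introduction

1. This note proves their equilibrium selection proposition. It concerns:
   - 2×2 games with strict Nash equilibria $(A,A)$ and $(B,B)$;
   - any finite memory size $N$;
   - signals that satisfy their Assumptions (1) and (2).

2. The proof writes down one sequence of signals that makes play settle.
   - By Assumption (1), one type's memory can be frozen while two other types play each other. Within $N$ periods, her opponent agrees either with her or with his current partner.
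   - By Assumption (2), this agreement can be passed on to all types.

The proof computes no best response thresholds, analyzes no cycles, and makes no case distinctions on payoffs or on $N$.

# Introduction

Findings:

1. In the setting above, learning almost surely ends with $A$ after all signals or with $B$ after all signals. The waiting time has a geometric tail.
2. The original statement does not say how ties are broken. Finding 1 holds for every rule that selects a best response as a function of the signal and the remembered frequencies. It also holds if ties are broken by inertia, by recency, or by coin tosses.
3. Some convention on ties is needed. In an example, a history-dependent choice among tied actions prevents convergence.

# Introduction

Related Literature:

- Tilman Börgers and George J. Mailath, Similarity-Based Learning and Similarity Equilibria, preliminary slides. The model and the proposition are theirs. The slides give no proof, and I know of no written proof with which to compare the one below.
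- H. Peyton Young, The Evolution of Conventions, *Econometrica* (1993), 57-84. This is the closest earlier argument. I borrow its method: from every state, construct a path of bounded length that fills all memories with one strict equilibrium. Young obtains such paths from random sampling of memories, which is not available here.
- Jakub Steiner and Colin Stewart, Contagion Through Learning, *Theoretical Economics* (2008), 431-458. They study how actions spread along chains of similar situations, the idea behind Step 2 below.
- Aner Sela and Dorothea Herreiner, Fictitious Play in Coordination Games, *International Journal of Game Theory* (1999), 189-197. They show that players with bounded recall may fail to coordinate. Step 1 removes this obstacle.
- Dov Monderer and Aner Sela, A 2×2 Game without the Fictitious Play Property, *Games and Economic Behavior* (1996), 144-148. They show that ordinary fictitious play can fail to converge when tie-breaking is unrestricted.

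# Similarity-Based Learning

$i\in\{1,2\}$: a player, with opponent $j$.

$\{A,B\}$: each player's actions. Both $(A,A)$ and $(B,B)$ are strict Nash equilibria.

$\Theta^i$: the finite set of player $i$'s signals, also called her *types*. Payoffs do not depend on them.

$f$: the distribution of the signal pair $(\theta^1_t,\theta^2_t)$, which is drawn independently in each period $t$. Its marginals are strictly positive. A pair is *possible* if $f$ gives it positive probability.

$s^i(\theta^i)\subseteq\Theta^i$: the signals similar to $\theta^i$. Always $\theta^i\in s^i(\theta^i)$.

Type $\theta^i$ *records* period $\tau$ if $\theta^i_\tau\in s^i(\theta^i)$. In particular, a type records every period in which she is drawn.

A type's *memory* lists the opponent's actions in the last $N$ periods that she has recorded, or in all of them if there are fewer than $N$.

Periods $1,\ldots,t_0$ form an arbitrary initial history that leaves no memory empty.

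$a^i_{t,N}(\theta^i)$, for $t>t_0$: the action that type $\theta^i$ *plans* for period $t$, and takes if she is drawn. It is a best response to the frequencies in her memory.

Each type has an arbitrary fixed default action, which she plans when indifferent. Other conventions are treated after the proof.

# Similarity-Based Learning

The proof uses two properties of this rule. For each action $a$:

- **(P1)** A type whose memory consists of $N$ copies of $a$ plans $a$.
- **(P2)** A type who plans $a$ still plans $a$ after a period that she does not record, or in which the opponent plays $a$.

To verify them, note that the payoff advantage of $a$ over the other action is affine in the remembered frequency of $a$. Because both equilibria are strict, it is negative at frequency 0 and positive at frequency 1. This gives (P1), and shows that the advantage is increasing. A period of the kind described in (P2) cannot lower the frequency of $a$. As the default is fixed, (P2) follows.

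# Similarity-Based Learning and Equilibrium Selection

## Assumption (1)

*For some player $i$ there are possible pairs $(\theta^i,\theta^j)$ and $(\hat\theta^i,\theta^j)$ with $\theta^i\notin s^i(\hat\theta^i)$.*

## Definition

For possible pairs $\theta=(\theta^1,\theta^2)$ and $\hat\theta=(\hat\theta^1,\hat\theta^2)$, write $\theta\to\hat\theta$ if $\theta^i\in s^i(\hat\theta^i)$ for both $i$. That is, both types in $\hat\theta$ record the periods in which $\theta$ is drawn.

## Assumption (2)

*Given any possible pair and any type not in it, some path of arrows leads from that pair to a pair containing that type.*

## Proposition (Börgers and Mailath)

*Let $N\in\mathbb N$, and let Assumptions (1) and (2) hold. For every initial history and every choice of defaults,*

$$\mathbb P\left[\exists T:\ a^i_{t,N}(\theta^i)=A\quad\forall i,\theta^i,t\ge T\right]+\mathbb P\left[\exists T:\ a^i_{t,N}(\theta^i)=B\quad\forall i,\theta^i,t\ge T\right]=1.$$

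# Similarity-Based Learning and Equilibrium Selection (Proof)

Say that play has *settled* if, for some action $a$, every memory consists of $N$ copies of $a$. By (P1), all types then plan $a$ forever. The two events in the Proposition are disjoint, so it suffices to show that play settles almost surely.

Start from any history of length at least $t_0$. In Steps 1 and 2 we choose the signals that follow it.

**Step 1: Within $N$ periods, the two types in some possible pair plan the same action.**

Take the three types in Assumption (1). Suppose that $\hat\theta^i$ plans $A$; the other case is symmetric. Draw $(\theta^i,\theta^j)$ for as long as $\theta^j$ plans $B$, but at most $N$ times. Type $\hat\theta^i$ records none of these periods, so she still plans $A$.

- If $\theta^j$ now plans $A$, then $\hat\theta^i$ and $\theta^j$ agree.
- If $\theta^j$ still plans $B$, then he has just played $B$ against $\theta^i$ in $N$ consecutive periods. By (P1), $\theta^i$ plans $B$, so $\theta^i$ and $\theta^j$ agree.

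**Step 2: The agreement spreads to all types.**

Let $\pi_1$ be the pair found in Step 1, and let $a$ be its common plan. List the pairs that can be reached from $\pi_1$ along arrows as $\pi_1,\ldots,\pi_m$, in order of distance from $\pi_1$. For each $k>1$ there is then an $\ell<k$ with $\pi_\ell\to\pi_k$. Draw $\pi_1$ for a block of $N$ periods, then $\pi_2$ for a block of $N$ periods, and so on.

Only $a$ is played in these blocks. Indeed, suppose that this is true of the blocks before block $k$. Then both types in $\pi_k$ plan $a$ when block $k$ begins. For $k=1$ this is Step 1. For $k>1$ they recorded all of block $\ell$, so they planned $a$ at its end by (P1), and they still do by (P2). By (P2) again, they play $a$ throughout block $k$.

By Assumption (2), every type belongs to some $\pi_k$, and so records at least $N$ of these periods. Hence play has settled.

**Step 3: Such signals arrive almost surely.**

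Let $M$ be the number of possible pairs, let $p>0$ be the smallest of their probabilities, and put $L=N(M+1)$. After any history, Steps 1 and 2 specify a sequence of at most $L$ possible pairs that settles play. This sequence is drawn next with probability at least $p^L$. Therefore

$$\mathbb P\left[\text{play has not settled after period } t_0+nL\right]\le(1-p^L)^n\longrightarrow 0\quad\text{as } n\to\infty.\qquad\blacksquare$$

# Equilibrium Selection and Ties

The proof is complete. The rest of this note concerns only the tie-breaking convention.

- **Functions of the frequencies.** Each type is indifferent at exactly one frequency. Fixed defaults therefore cover every best response rule that is a function of the signal and the remembered frequencies.
- **Inertia or recency.** An indifferent type might keep her previous plan, or copy the newest entry in her memory. Both rules satisfy (P1) and (P2), so the proof applies unchanged.
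- **Coin tosses.** Suppose that indifferent players randomize independently, each choosing her type's default with probability at least $\delta>0$ after every history. Then signals and actions follow the path constructed for the defaults with probability at least $(p\delta^2)^L$. No ties occur once play has settled, so Step 3 applies with this bound in place of $p^L$.

The Proposition does not extend to all history-dependent tie-breaking rules, as the next example shows.

# Equilibrium Selection and Ties (Example)

Game:

| | A | B |
|---|---|---|
| A | 1,1 | 0,0 |
| B | 0,0 | 1,1 |

Memory size: $N=2$. A type who remembers $AB$ or $BA$ is indifferent.

Signals: player 1 has three equally likely signals $x,y,z$. Player 2 has a single signal, which is omitted from the notation.

Similarity: $s^1(x)=s^1(y)=\{x,y,z\}$ and $s^1(z)=\{y,z\}$.

Assumption (1) holds because $x\notin s^1(z)$. Assumption (2) holds because $x\to y\to z\to x$.

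State: player 2's memory, the common memory of $x$ and $y$, and the memory of $z$, each with the older entry first. Player 1 can compute the state from what she observes.

Player 2 always plays the older entry in his memory. Player 1 follows the table below. A star denotes the state with $A$ and $B$ interchanged, in which her plans are interchanged too.

| No. | State | Plans of $x,y,z$ | Next state after $x,y,z$ |
|---|---|---|---|
| 1 | AA, AB, AB | B, B, B | 3, 2, 2 |
| 2 | AB, BA, BA | B, B, B | 4, 5, 5 |
| 3 | AB, BA, AB | A, B, B | 6, 4, 4 |
| 4 | BB, AA, BA | A, A, A | 3\*, 2\*, 2\* |
| 5 | BB, AA, AA | A, A, A | 7\*, 2\*, 2\* |
| 6 | BA, AA, AB | A, A, A | 1, 8, 8 |
| 7 | AB, BA, BB | A, B, B | 9, 4, 4 |
| 8 | AA, AB, BB | B, B, B | 7, 2, 2 |
| 9 | BA, AA, BB | A, A, B | 8, 8, 10 |
| 10 | AB, AB, BB | A, B, B | 11, 1\*, 1\* |
| 11 | BA, BA, BB | B, B, B | 10, 10, 10 |

Initial history: signal $y$ twice, with action pairs $(A,A)$ and then $(A,B)$. This produces state 1.

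- Every plan is a best response, and the process never leaves the listed states and their starred versions.
- If all types eventually planned the same action $a$, the first two memories would eventually both be $aa$. This is so in none of these states.
- Under this tie-breaking rule, both events in the Proposition therefore have probability zero.
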